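# On the consistency of a sign-change estimator of cross-information quantities: a short proof and a rounding correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassart, Hallin and Paindaveine (2010) estimate a cross-information quantity by locating a sign change along a discretized half-line. Their main theorem asserts that this estimator is consistent. We give a short proof, consisting of one expansion and one weighted average. It uses only tightness and asymptotic linearity of a rank statistic, and a root-$n$ consistent discretized starting point at which that statistic stays away from zero. The proof keeps track of an observable rounding term that the original argument omits. The estimator is consistent if and only if this term tends to zero in probability, as it does when the discretization constant tends to infinity slowly enough. For a fixed constant, a Wilcoxon example shows that the printed statement is false, and we prove that including the term restores consistency.

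*AMS 2000 subject classifications:* Primary 62G05; secondary 62G20.

*Keywords and phrases:* R-estimation, cross-information, asymptotic linearity, discretization.

## 1. Introduction

### 1.1. Asymptotic linearity and cross-information quantities

Since the work of Jurečková [8], the theory of R-estimation has rested on the fact that a rank statistic is nearly affine in the parameter over neighborhoods of size $n^{-1/2}$. The slope involves a *cross-information quantity*, typically
$$\mathcal J(g)=\int_0^1\varphi(u)\varphi_g(u)\,du,$$
where $\varphi$ is the chosen score and $\varphi_g$ is the score of the unknown error density $g$. Standard errors of R-estimators depend on this number, and so do their one-step versions. It therefore has to be estimated.

### 1.2. Earlier work

Three ways of doing so without estimating $g$ are relevant here.

(a) Lehmann [10] and Sen [12] recover the slope from the length of a rank-based confidence interval.

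(b) Antille [1] uses the change in the rank statistic under a prescribed perturbation of order $n^{-1/2}$.

(c) Hallin, Oja and Paindaveine [5] let the data choose the perturbation. They move away from a preliminary estimator until a certain scalar product changes sign. Cassart, Hallin and Paindaveine [2] put this method in a general setting, and their Proposition 2.1 is the consistency theorem considered here. That proposition is invoked in [6], and variants of the method appear in [4], [7] and [11].

The proof in [2] first localizes the sign change by contradiction along a subsequence. It then builds an event of high probability from nested choices of thresholds, and on that event compares the intercepts of four random lines. We are not aware of a shorter proof in the later literature.

### 1.3. A shorter proof, and a correction

We take from [2] the idea that the scalar product is nearly affine, hence negative far enough along the half-line. After normalization, its affine approximation is the nonrandom function $x\mapsto1-\mathcal J(g)x$. Linear interpolation is a weighted average, and affine functions commute with averages. The estimation error is thus, up to the factor $\mathcal J(g)$, an average of two remainders. This identity replaces the geometric argument.

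The variable $x$, however, is the step actually taken after rounding. Equation (2.4) of [2] identifies it with the nominal step. For a fixed discretization constant the difference need not vanish, and **Proposition 2.1 of [2], read literally, is false** (Proposition 2.2 below).

We therefore keep the rounding term. Under the assumptions used in the proof in [2], our Proposition 2.1 gives the original conclusion in exactly the cases where it is true. These include every case in which equation (2.4) of [2] holds. For any fixed constant, it gives the same conclusion for the estimator computed from the actual steps.

## 2. Consistency of the sign-change estimator

Fix a parameter value $\vartheta$ in an open set $\Theta\subset\mathbb R^k$ and a density $g$, and write $J:=\mathcal J(g)>0$. Probabilities are computed under $\mathrm P=\mathrm P^{(n)}_{\vartheta;g}$, limits are taken as $n\to\infty$, and the index $n$ is often dropped. Let $S(\tau)$, $\tau\in\Theta$, be a $k$-dimensional statistic. In [2] it is a function of the ranks of the residuals at $\tau$, but only the following properties matter.

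**Assumption (A).**

(i) $S(\vartheta)=O_{\mathrm P}(1)$.

(ii) There is a continuous map $\Upsilon$ from $\Theta$ to the invertible $k\times k$ matrices such that the remainder $\xi_n$ defined by
$$S(\vartheta+n^{-1/2}t)=S(\vartheta)-J\,\Upsilon^{-1}(\vartheta)\,t+\xi_n(t)\tag{2.1}$$
satisfies $\xi_n(t_n)=o_{\mathrm P}(1)$ for every bounded nonrandom sequence $t_n$.

In [2], $S(\vartheta)$ must also stay away from zero. We do not need this.

Given $c>0$, Le Cam's discretization, in the form used in [2], sends $\tau$ to the point $\tau_\#$ with coordinates
$$(\tau_\#)_i:=(c\sqrt n)^{-1}\operatorname{sign}(\tau_i)\,\lceil c\sqrt n\,|\tau_i|\rceil .$$
This map takes values in the lattice $\mathbb L:=(c\sqrt n)^{-1}\mathbb Z^k$, fixes the points of $\mathbb L$, and satisfies $\sqrt n\,\|\tau_\#-\tau\|\le\sqrt k/c$.

**Assumption (B).** The estimator $\hat\vartheta$ is root-$n$ consistent, and
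$$\lim_{\delta\downarrow0}\limsup_{n}\mathrm P\big[\|S(\hat\vartheta_\#)\|<\delta\big]=0 .$$

In [2], this condition is printed for $S(\hat\vartheta)$ and applied, in the proof, to $S(\hat\vartheta_\#)$. We state it as it is used. The discretized procedure never evaluates $S$ at $\hat\vartheta$, and (A) does not control $S$ there.

We now recall the estimator. Put $T(\tau):=\Upsilon(\tau)S(\tau)$, with $T:=0$ outside $\Theta$. For $\lambda\ge0$, let
$$d:=T(\hat\vartheta_\#),\qquad \tau_\lambda:=\big(\hat\vartheta_\#+n^{-1/2}\lambda d\big)_\#,\qquad h(\lambda):=\frac{d'\,T(\tau_\lambda)}{\|d\|^2}.$$
Thus $\tau_0=\hat\vartheta_\#$, and $h$ is the scalar product (2.6) of [2], rescaled so that $h(0)=1$.

Let $\lambda_+$ be the first positive multiple of $1/c$ at which $h<0$, and let $\lambda_-:=\lambda_+-1/c$. Since $h(\lambda_-)\ge0>h(\lambda_+)$, there is a unique $w\in[0,1)$ such that
$$(1-w)\,h(\lambda_-)+w\,h(\lambda_+)=0.\tag{2.2}$$
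The estimator of [2] is
$$\mathcal J^{(n)}:=1/\lambda^{(n)},\qquad \lambda^{(n)}:=(1-w)\lambda_-+w\lambda_+ .$$

Rounding changes the step in the direction $d$ from $\lambda$ to $\lambda+r(\lambda)$, where
$$r(\lambda):=\frac{\sqrt n\,d'(\tau_\lambda-\tau_0)}{\|d\|^2}-\lambda,\qquad\text{so that}\qquad |r(\lambda)|\le\frac{\sqrt k}{c\,\|d\|}\tag{2.3}$$
by the Cauchy–Schwarz inequality. The *rounding term* is the statistic
$$\rho^{(n)}:=(1-w)\,r(\lambda_-)+w\,r(\lambda_+).$$
If $d=0$ or $\lambda_+$ does not exist, these statistics may be given arbitrary values. The proof shows that the probability of this event tends to zero.

In [2], $c$ is constant. At no extra cost, we also allow *admissible* sequences $c=c_n$. These are nonrandom sequences, bounded below by some $c_0>0$, such that for every $M$
$$\omega_n(c,M):=\max\big\{\|\xi_n(t)\|:\ \|t\|\le M,\ \vartheta+n^{-1/2}t\in\mathbb L\big\}=o_{\mathrm P}(1),\tag{2.4}$$
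an empty maximum being zero. The following result is proved in Appendix A.

**Proposition 2.1.** *Let (A) and (B) hold, and let $c$ be any positive constant or any admissible sequence. Then*
$$\lambda^{(n)}+\rho^{(n)}=1/J+o_{\mathrm P}(1)\qquad\text{and}\qquad\rho^{(n)}=O_{\mathrm P}(1/c).\tag{2.5}$$
*Consequently:*

*(i) $\mathcal J^{(n)}=J+o_{\mathrm P}(1)$ if and only if $\rho^{(n)}=o_{\mathrm P}(1)$. In particular, $\mathcal J^{(n)}$ is consistent if $c_n\to\infty$.*

*(ii) $\big(\lambda^{(n)}+\rho^{(n)}\big)^{-1}=J+o_{\mathrm P}(1)$ in all cases.*

Three comments relate this result to [2]. None of them is needed for its proof.

(a) *Constant $c$.* Equation (2.4) of [2] asserts that $S(\tau_\lambda)=(1-\lambda J)S(\tau_0)+o_{\mathrm P}(1)$ for each $\lambda$. Whenever this is true, $h(\lambda)=1-J\lambda+o_{\mathrm P}(1)$, so (A.2) below gives $r(\lambda)=o_{\mathrm P}(1)$ for each $\lambda$. The points $\lambda_\pm$ lie on a fixed grid and are shown in Appendix A to be tight. Hence $\rho^{(n)}=o_{\mathrm P}(1)$, and part (i) yields the conclusion of [2].

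(b) *Slowly growing $c$.* Assumption (A) alone provides admissible sequences tending to infinity. Fix $c_0>0$. Constants satisfy (2.4), so $p_n(j):=\mathrm P[\omega_n(jc_0,j)>1/j]\to0$ for each integer $j\ge1$. Choose $m_n\to\infty$ with $\max_{j\le m_n}p_n(j)\to0$. Then $c_n=j_nc_0$ is admissible for any integers $j_n\to\infty$ with $1\le j_n\le m_n$. The rate $m_n$ may depend on $(\vartheta,g)$. A starting point already discretized with the constant $c_0$ is unchanged by the finer rounding, so (B) carries over for that starting point.

(c) *Uniform linearity.* Suppose in addition that $\sup_{\|t\|\le M}\|\xi_n(t)\|=o_{\mathrm P}(1)$ for all $M$. Every sequence $c_n\to\infty$ is then admissible. Moreover $S(\hat\vartheta_\#)-S(\hat\vartheta)=o_{\mathrm P}(1)$ for such a sequence, so the two forms of (B) coincide.

In this case one can also omit all rounding, as recommended for practice in [2], with (B) imposed at $\hat\vartheta$. The derivation of (A.2) is unchanged, with $r\equiv0$ and outer probability if necessary. For $0<\epsilon<1$, it shows that, with probability tending to one, $h>0$ on $[0,(1-\epsilon)/J]$ and $h((1+\epsilon)/J)<0$. Thus $\inf\{\lambda:h(\lambda)<0\}=1/J+o_{\mathrm P}(1)$.

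The condition in part (i) cannot be removed, however large the constant $c$ is. Appendix B proves the following.

**Proposition 2.2.** *Let $c>0$ be constant. In a Gaussian two-sample model, with the Wilcoxon statistic and the least squares preliminary estimator, the assumptions of [2] hold as printed. At $\vartheta=0$, (A) and (B) above hold as well, and yet*
$$\liminf_{n}\mathrm P\big[\mathcal J^{(n)}>3J/2\big]>0 .$$

## 3. Conclusion

Under (A) and (B), the actual step at which the interpolated scalar product vanishes converges in probability to $1/\mathcal J(g)$. The nominal step has the same limit exactly when the rounding term is negligible. This supports the practical advice of [2] to use a very fine discretization, or none at all when linearity is uniform. For a fixed constant, adding $\rho^{(n)}$ gives consistency and requires no further evaluation of the rank statistic.

## Appendix A: Proof of Proposition 2.1

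A constant $c$ is admissible. Indeed, the maximum in (2.4) is then over at most $(2Mc+1)^k$ points. These can be listed as a fixed number of bounded sequences, and (A)(ii) applies to each. (This is the usual argument behind Le Cam's device; compare [9, Lemma 4.4].) Also, (B) and the continuity of $\Upsilon^{-1}$ give $1/\|d\|=O_{\mathrm P}(1)$. Hence $\sup_\lambda|r(\lambda)|=O_{\mathrm P}(1/c)$ by (2.3).

*The expansion.* Multiply (2.1) by $\Upsilon(\tau)$, where $\tau=\vartheta+n^{-1/2}t$. By (2.4), (A)(i) and the continuity of $\Upsilon$,
$$T(\tau)=T(\vartheta)-J\sqrt n\,(\tau-\vartheta)+o_{\mathrm P}(1),\tag{A.1}$$
uniformly over $\tau\in\mathbb L$ with $\sqrt n\|\tau-\vartheta\|\le M$, for every $M$. Since $\tau_0$ is root-$n$ consistent, this gives $d=O_{\mathrm P}(1)$. Therefore $\sup_{\lambda\le L}\sqrt n\|\tau_\lambda-\vartheta\|=O_{\mathrm P}(1)$ for every fixed $L$. Subtract (A.1) at $\tau_0$ from (A.1) at $\tau_\lambda$, and take the scalar product with $d/\|d\|^2=O_{\mathrm P}(1)$. This yields
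$$E_L:=\sup_{0\le\lambda\le L}\big|\,h(\lambda)-1+J\big(\lambda+r(\lambda)\big)\big|=o_{\mathrm P}(1).\tag{A.2}$$

*The average.* Given $\eta>0$, choose $K$ such that $\sup_\lambda|r(\lambda)|\le K$ with probability at least $1-\eta$ for large $n$. Put $L:=K+2/J+1/c_0$. If $\sup_\lambda|r(\lambda)|\le K$ and $E_L<1$, then $h\le-1+E_L<0$ on $[K+2/J,\,L]$. This interval contains a multiple of $1/c$, so $\lambda_+$ exists and $\lambda_+\le L$.

On the same event, average the expression inside the absolute value in (A.2) over $\lambda_-$ and $\lambda_+$, with weights $1-w$ and $w$. The terms in $h$ cancel by (2.2), leaving
$$\big|\,J\big(\lambda^{(n)}+\rho^{(n)}\big)-1\big|\le E_L .$$
Since $E_L=o_{\mathrm P}(1)$, $\eta$ is arbitrary, and $|\rho^{(n)}|\le\sup_\lambda|r(\lambda)|$, we obtain (2.5). Parts (i) and (ii) follow by taking reciprocals. $\square$

## Appendix B: Proof of Proposition 2.2

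Let $Y_i=\vartheta x_i+Z_i$, where $x_i=(-1)^i$ and the $Z_i$ are independent standard normal variables with density $\phi$ and distribution function $\Phi$. Let $R_i(\tau)$ be the rank of $Y_i-\tau x_i$ among the $n$ residuals, and set
$$S(\tau):=n^{-1/2}\sum_{i=1}^n x_i\Big(\frac{R_i(\tau)}{n+1}-\frac12\Big),\qquad \hat\vartheta:=n^{-1}\sum_{i=1}^n x_iY_i .$$
Write
$$U_n:=n^{-1/2}\sum_{i=1}^n x_i\big(\Phi(Z_i)-\tfrac12\big),\qquad V_n:=\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_{i=1}^n x_iZ_i .$$

We use two classical facts about the Wilcoxon statistic. Hájek's representation [3, Chapter V] gives $S(\vartheta)=U_n+o_{\mathrm P}(1)$. Jurečková's linearity theorem [8] gives, for every $M$,
$$\sup_{|t|\le M}\big|S(\vartheta+n^{-1/2}t)-S(\vartheta)+Jt\big|=o_{\mathrm P}(1),\qquad J=\int\phi^2 .$$
Thus (A) holds with $\Upsilon\equiv1$.

By the central limit theorem, $(U_n,V_n)$ converges in law to a normal pair $(U,V)$, which is nondegenerate because $\Phi$ is not affine. The statistics $S(\vartheta)$ and $S(\hat\vartheta)$ have the atomless limits $U$ and $U-JV$. Hence the assumptions printed in [2] hold at every $\vartheta$.

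Now take $\vartheta=0$, and let $q(v):=\operatorname{sign}(v)\lceil c|v|\rceil/c$. Then $d=U_n-Jq(V_n)+o_{\mathrm P}(1)$. Since $q$ is continuous almost everywhere, $(d,V_n)$ converges in law to $(U-Jq(V),V)$, which has an everywhere positive density. This proves (B). It also shows that the event
$$B_n:=\big\{V_n>0,\ \ 0<d<\tfrac12\min(1,J/c)\big\}$$
has a positive limiting probability.

On $B_n$, the number $c\sqrt n\,\tau_0$ is a positive integer and $0<d<1$. The first step is therefore rounded up to a whole lattice unit, that is, $\sqrt n(\tau_{1/c}-\tau_0)=1/c$. By (A.2),
$$h(1/c)=1-\frac{J}{cd}+o_{\mathrm P}(1),\qquad\text{where }\ \frac{J}{cd}>2 .$$
So on $B_n$, outside an event of vanishing probability, $\lambda_-=0$ and $w=1/(1-h(1/c))$. It follows that, there,
$$\mathcal J^{(n)}=c/w=c\big(1-h(1/c)\big)=J/d+o_{\mathrm P}(1).$$
Since $J/d>2J$ on $B_n$, the result follows. $\square$

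## References

[1] Antille, A. (1974). A linearized version of the Hodges–Lehmann estimator. *Annals of Statistics* **2** 1308–1313.

[2] Cassart, D., Hallin, M. and Paindaveine, D. (2010). On the estimation of cross-information quantities in rank-based inference. In *Nonparametrics and Robustness in Modern Statistical Inference and Time Series Analysis*, IMS Collections **7**. doi:10.1214/10-IMSCOLL704.

[3] Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press, New York.

[4] Hallin, M. and Mehta, C. (2013). R-estimation for asymmetric independent component analysis. arXiv:1304.3073.

[5] Hallin, M., Oja, H. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. *Annals of Statistics* **34** 2757–2789.

[6] Hallin, M., Swan, Y., Verdebout, T. and Veredas, D. (2012). One-step R-estimation in linear models with stable errors. arXiv:1210.5073.

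[7] Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. *Annals of Statistics* **39** 2448–2476.

[8] Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Annals of Mathematical Statistics* **40** 1889–1900.

[9] Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics* **15** 112–133.

[10] Lehmann, E. L. (1963). Nonparametric confidence intervals for a shift parameter. *Annals of Mathematical Statistics* **34** 1507–1512.

[11] Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2011). Optimal R-estimation of a spherical location. arXiv:1109.4962.

[12] Sen, P. K. (1966). On a distribution-free method of estimating asymptotic efficiency of a class of nonparametric tests. *Annals of Mathematical Statistics* **37** 1759–1770.
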